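# Forced super-efficiency and the minimax risk of the mean under power losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the local asymptotic minimax bound for a mean can be achieved uniformly over all distributions with finite, unknown variance. For squared error it can. For the loss $|t|^q$ with $0<q\le 1$ or $q>2$, we show that it cannot, however large the sample. As $q\to\infty$ with sample size $n\ge q^3$, the minimax risk equals the local bound multiplied by $(1+O(1/q))\,2^{\lceil q/2\rceil}/\sqrt{2\pi q}$. The lower half of this formula follows from an inequality for general non-decreasing losses: a rapidly growing loss forces every estimator with bounded standardized risk to behave like Hodges' estimator.

## 1 Introduction

Duchi and Ruan [7] ask three things of a lower bound on estimation error. It should be specific to the distribution $P$, one estimator should achieve it uniformly in $P$, and beating it at one distribution should carry a penalty at others. They extend the constrained risk inequality of Brown and Low [3] to arbitrary non-decreasing losses, and so obtain penalties for super-efficiency by an argument that barely depends on the loss. Their last example is the mean of a distribution with finite variance $\sigma^2(P)$, for which the distribution-specific benchmark is the risk of a $\mathsf N(0,\sigma^2(P)/n)$ error. They do not claim that this benchmark is uniformly achievable. We show that this second requirement is where the passage from squared error to general losses breaks down, and for large powers we determine by how much.

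Existing results might suggest the opposite. The sample mean achieves the benchmark exactly under squared error. For the quantile of the error at level $1-\delta$, Catoni [4] attains the Gaussian constant when the variance is known. Lee and Valiant [8] attain it when the variance is unknown, with error $(1+o(1))\sigma(P)\sqrt{2\log(1/\delta)/n}$ as $\delta\to0$ and $n^{-1}\log(1/\delta)\to0$. Recent work of van Parys and Zwart [13] treats deviation constants over other moment classes. On the negative side, Devroye, Lerasle, Lugosi and Oliveira [6] compare Poisson distributions to show that, with unknown variance, no one estimator is sub-Gaussian at all levels $\delta$. That theorem does not determine the risk under any given loss. For the loss $|t|^q$ with $q$ large, the best bounds we know of place the ratio of the minimax risk to the benchmark between $1$ and $C^q$. The upper bound comes from integrating the tail bound for the median of means [6, Lemma 4.1].

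We prove that, for $n\ge q^3$, this ratio is asymptotic to $2^{\lceil q/2\rceil}/\sqrt{2\pi q}$. Matching the Gaussian benchmark in high moments therefore takes asymptotically twice as many observations, although matching it in high quantiles takes asymptotically no more. We also prove that the ratio stays bounded away from one, uniformly in $n$, for each fixed $q>2$ and each $q\in(0,1]$, and that it jumps at $q=2$. These results are consistent with the local theory [12, Ch. 25], because the least favorable distributions change with $n$. The longer arguments are in Section 5.

## 2 The lower bound and its sharpness

Let $\mathcal P$ be the set of distributions $P$ on $\mathbb R$ with mean $\theta(P)$ and variance $0<\sigma^2(P)<\infty$. We observe $X_1,\dots,X_n$ i.i.d. from $P$. For a non-decreasing $\ell:\mathbb R_+\to\mathbb R_+$, define
$$
R(\hat\theta,P)=\mathbb E_P\,\ell\!\left(\frac{\sqrt n\,|\hat\theta-\theta(P)|}{\sigma(P)}\right),
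\qquad
M_n(\ell)=\inf_{\hat\theta}\sup_{P\in\mathcal P}R(\hat\theta,P).
$$
The estimator may depend on $n$ and $\ell$. When $\ell(t)=t^q$ we write $M_{n,q}$, and we set $G_q=\mathbb E|Z|^q$ for $Z\sim\mathsf N(0,1)$.

The local asymptotic minimax bound for $\mathbb E_P|\hat\theta-\theta(P)|^q$ is $G_q\sigma^q(P)n^{-q/2}$. Thus $M_{n,q}/G_q$ is the best factor within which that bound is uniformly achievable. The Gaussian location family gives $M_{n,q}\ge G_q$, and the sample mean gives $M_{n,2}=G_2=1$.

A constrained risk inequality starts by assuming that an estimator is super-efficient somewhere. In our setting the loss supplies that assumption.

**Theorem 1.** *Let $k\ge0$ be an integer with $\limsup_{t\to\infty}\ell(t)/t^{2k}=\infty$. If $\sup_{P\in\mathcal P}R(\hat\theta,P)<\infty$, then $\hat\theta(x)=a$ whenever at most $k$ coordinates of $x\in\mathbb R^n$ differ from $a$. Consequently*
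$$
M_n(\ell)\ \ge\ \sup_{0<p<1}\ \ell\!\left(\sqrt{\frac{np}{1-p}}\right)\mathbb P\big(\mathrm{Bin}(n,p)\le k\big),
\tag{1}
$$
*and $M_n(\ell)=\infty$ if $2k\ge n$.*

On Bernoulli data, then, every estimator with bounded risk sets small counts to zero, as Hodges' estimator does with small sample means. The proof is an elementary relative of the comparison in [6, Sec. 4.5].

Our main result is that, for large powers, (1) captures essentially the whole minimax risk over $\mathcal P$. Let $L_{n,q}$ be the right side of (1) for $\ell(t)=t^q$ and $k=\lceil q/2\rceil-1$.

**Theorem 2.** *There are numerical constants $q_0$ and $C$ such that, for all real $q\ge q_0$ and all $n\ge q^3$,*
$$
L_{n,q}\le M_{n,q}\le\left(1+\frac Cq\right)L_{n,q}.
$$
*Moreover, uniformly over this range,*
$$
\frac{M_{n,q}}{G_q}=\big(1+O(1/q)\big)\,\frac{2^{\lceil q/2\rceil}}{\sqrt{2\pi q}}.
\tag{2}
$$

In particular $(M_{n,q}/G_q)^{2/q}\to2$, which is the doubling of the sample size mentioned in the introduction. The ceiling in (2) means that the minimax risk nearly doubles as $q$ passes each large even integer.

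The two theorems also identify the losses for which the standardized risk can be kept bounded at all.

**Corollary 1.** *If $\ell$ is bounded by a polynomial, then $\limsup_n M_n(\ell)<\infty$. Otherwise $M_n(\ell)=\infty$ for every $n$.*

For the first claim, bound $\ell(t)$ by a multiple of $1+t^q$ with $q\ge q_0$. For the second, take $k=n$ in Theorem 1.

## 3 Examples

Theorem 2 concerns large powers. We now treat fixed ones, including absolute error and the fourth power, using a one-dimensional subproblem.

Let the $X_i$ be Poisson with mean $\lambda/n$. Then $N=\sum_iX_i\sim\mathrm{Poisson}(\lambda)$ is sufficient, and the standardized error is $|n\hat\theta-\lambda|/\sqrt\lambda$. Fix $z\in(0,1)$ and a weight $\omega\ge0$ on $(0,\infty)$. Put $\lambda=z\gamma$ and $n\hat\theta=zd$, and give $\gamma$ the prior density proportional to $e^{-(1-z)\gamma}\omega(\gamma)$. Computing the Bayes risk shows that, for every $n$,
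$$
M_{n,q}\ \ge\ \frac{z^{q/2}\sum_{j\ge0}b_jz^j}{\int_0^\infty e^{-(1-z)\gamma}\omega(\gamma)\,d\gamma},
\qquad
b_j=\inf_{d\in\mathbb R}\frac1{j!}\int_0^\infty|d-\gamma|^q\gamma^{j-q/2}e^{-\gamma}\omega(\gamma)\,d\gamma .
\tag{3}
$$

### 3.1 Absolute error and other fixed powers

**Proposition 1.** *If $0<q\le1$ or $q>2$, then $\inf_nM_{n,q}>G_q$.*

**Remark.** The two ranges have different causes. A flat weight gives $b_j/G_q=1+q(q-2)/(72j)+o(1/j)$, so the skewness and kurtosis of the Poisson law are harmful when $q>2$. For $q\le 1$ we instead exploit the fact that $N$ is an integer, using a weight that oscillates with period one.

The next lemma, proved in Section 5.3, provides the weight.

**Lemma 1.** *Let $0<q\le1$ or $q>2$. There are a bounded $\omega\ge0$ and a constant $c>0$ such that $b_j\ge G_q(1+c/j)$ for all large $j$, and*
$$
\int_0^\infty e^{-(1-z)\gamma}\omega(\gamma)\,d\gamma=\frac1{1-z}+O(1)\quad\text{as }z\uparrow1 .
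$$

*Proof of Proposition 1.* With this weight,
$$
\sum_jb_jz^j\ge G_q\Big[\frac1{1-z}+c\log\frac1{1-z}\Big]-O(1).
$$
The bound (3) is therefore at least
$$
G_q\Big[1+c(1-z)\log\frac1{1-z}-O(1-z)\Big].
$$
This exceeds $G_q$ for $z$ near one and does not depend on $n$. ∎

### 3.2 A jump at squared error

The gap in Proposition 1 does not close as $q\downarrow2$.

**Proposition 2.** *There is a numerical constant $c_0>1$ such that $M_{n,q}\ge c_0^{q/2}$ for all $q>2$ and all $n$. Hence $\liminf_{q\downarrow2}\inf_nM_{n,q}/G_q>1$.*

*Proof.* By Theorem 1 with $k=1$, an estimator with bounded risk for $t^q$ vanishes on Poisson samples with $N\le1$. By Jensen's inequality, it suffices to bound the maximal squared-error risk of such an estimator below by a constant $c_0>1$.

Repeat the calculation (3) with exponent $2$ and $\omega(\gamma)=\gamma^{a-1}$, where $a=9/10$, now requiring $d=0$ for $j\le1$. This gives $b_j=\Gamma(j+a+1)/j!$ for $j\le1$ and $b_j=\Gamma(j+a)/j!$ for $j\ge2$. The denominator is $\Gamma(a)(1-z)^{-a}=\sum_jz^j\Gamma(j+a)/j!$. The constrained Bayes risk is therefore
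$$
z\left[1+(1-z)^a(a^2z+a-1)\right].
$$
Since $a<1$ and $a^2+a>1$, this exceeds one for $z$ near one. ∎

## 4 Discussion

Penalties for super-efficiency extend from squared error to general losses [7]. For the nonparametric mean, uniform achievability of the local bound does not. Under a large power loss, almost all of the minimax risk is already incurred on one event: a rare value appears fewer than $q/2$ times, and the estimator must ignore it.

Some questions remain. We have not optimized $q_0$, which our proof makes large, and we make no claim about the cost of computing our estimator. Proposition 1 gives a strict gap but not its size. Finally, we have not settled the range $1<q<2$. The inequality $M_{n,q}\ge M_{n,1}^q$ extends the gap to some interval $[1,1+\varepsilon)$, but the local bound may be uniformly achievable for $q$ slightly below $2$.

## 5 Proofs

### 5.1 Proof of Theorem 1

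Suppose at most $k$ coordinates of $x$ differ from $a$. Let $\nu$ be uniform on the finite set $\{x_1,\dots,x_n,a+1\}\setminus\{a\}$, and put $P_\varepsilon=(1-\varepsilon)\delta_a+\varepsilon\nu$. As $\varepsilon\downarrow0$ we have $\theta(P_\varepsilon)\to a$, $\sigma(P_\varepsilon)=O(\sqrt\varepsilon)$, and $P_\varepsilon^n(\{x\})\ge c\varepsilon^k$ for some $c>0$.

If $\hat\theta(x)\ne a$, there is thus a $c'>0$ such that
$$
R(\hat\theta,P_\varepsilon)\ge c\,\varepsilon^k\,\ell(c'/\sqrt\varepsilon)
$$
for all small $\varepsilon$. The right side is unbounded, which proves the first claim.

Under the Bernoulli$(p)$ distribution, an estimator with bounded risk therefore equals $0$ when the sample has at most $k$ ones. Its standardized error is then $\sqrt{np/(1-p)}$, which gives (1). If $2k\ge n$, the estimator must equal both $0$ and $1$ on a sample with $\lceil n/2\rceil$ zeros and $\lfloor n/2\rfloor$ ones, so no such estimator exists. ∎

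### 5.2 Proof of Theorem 2

Throughout this section $q$ is sufficiently large, $k=\lceil q/2\rceil-1$, and implied constants are numerical.

We first evaluate $L_{n,q}$. We then attach a data-dependent interval, centered at $\mu$, to each candidate mean $\mu$ and standard deviation $\sigma$. A two-point inequality shows that any two of these intervals meet, so they all share a point, and this point is our estimator. Estimation by intersecting intervals goes back to Lepskii [9]; see also [6, Sec. 4.2].

#### 5.2.1 The size of the lower bound

**Lemma 2.** *For $n\ge q^3$, $\ L_{n,q}=(1+O(1/q))\,2^{k+1}(q/e)^{q/2}/\sqrt{\pi q}$.*

*Proof.* With $\lambda=np$, the quantity to be maximized is
$$
\lambda^{q/2}\sum_{j\le k}\binom njp^j(1-p)^{n-j-q/2}.
$$
Put $Q(u)=e^{-u}\sum_{j\le k}u^j/j!$ and $f(u)=u^{q/2}Q(u)$. Since $j+q/2\le q$, the displayed quantity is at most $(1-q/n)^{-q}f(\lambda(1-q/n))$. At $\lambda=q$ it is at least $(1-O(q^2/n))f(q)$. As $q^2/n\le1/q$, it remains to estimate $f(q)$ and $\sup f$.

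We have $-Q'/Q=1/T$, where
$$
T(u)=\sum_{i\ge0}k(k-1)\cdots(k-i+1)\,u^{-i}
$$
is decreasing. Hence $\log Q$ is concave. The $i$th term of $T(q)$ lies between $2^{-i}(1-i(i+1)/q)$ and $2^{-i}$, so $T(q)=2+O(1/q)$. It follows that
$$
\frac{f(u)}{f(q)}\le\Big(\frac uq\Big)^{q/2}e^{-(u-q)/T(q)}
\le\exp\left\{\frac q2\Big(\log\frac{T(q)}2-1+\frac2{T(q)}\Big)\right\}=1+O(1/q).
$$
Finally, $f(q)=T(q)q^{q/2+k}e^{-q}/k!$, and Stirling's formula gives $k!=(1+O(1/q))\sqrt{\pi q}\,(q/2)^ke^{-q/2}$. ∎

Because $G_q=(1+O(1/q))\sqrt2\,(q/e)^{q/2}$, the theorem will follow once we prove $M_{n,q}\le(1+O(1/q))L_{n,q}$.

We may assume that $q^3\le n\le3q^3$. To see this, let $b=\lfloor n/\lceil q^3\rceil\rfloor$ and $m=\lfloor n/b\rfloor$, so that $q^3\le m\le3q^3$ and $n<b(m+1)$. The averages of $m$ disjoint blocks of size $b$ are i.i.d. with mean $\theta(P)$ and variance $\sigma^2(P)/b$. Hence $M_{n,q}\le(1+1/m)^{q/2}M_{m,q}$, while Lemma 2 gives $L_{m,q}=(1+O(1/q))L_{n,q}$. We keep this assumption for the rest of Section 5.2.

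#### 5.2.2 A likelihood ratio

Fix $x\in\mathbb R^n$. Call $w\in(0,\infty)^n$ *feasible* for $(\mu,\sigma)\in\mathbb R\times(0,\infty)$ if
$$
\sum_iw_i\big(\alpha+\beta(x_i-\mu)\big)^2\le\alpha^2+\beta^2\sigma^2\qquad\text{for all }\alpha,\beta\in\mathbb R.
\tag{4}
$$
Define
$$
\Lambda_{\mu,\sigma}(x)=\inf_{w\text{ feasible}}\ \prod_i(nw_i)^{-1},
\qquad
S_{\mu,\sigma}=\sigma\Lambda_{\mu,\sigma}^{1/q}.
$$
The statistic $\Lambda$ is a form of the empirical likelihood ratio [11]. We bound its mean by the volume argument for universal portfolios [5, 2]. Mixture bounds of this kind are applied to moment classes in [1].

**Lemma 3.** *The infimum defining $\Lambda_{\mu,\sigma}$ is attained, is at least one, and is continuous in $x$. If $P$ has mean $\mu$ and variance $\sigma^2$, then $\mathbb E_P\Lambda_{\mu,\sigma}\le\binom{n+2}2$.*

*Proof.* Put $v_i=(1,(x_i-\mu)/\sigma)^T$, so that (4) reads $\sum_iw_iv_iv_i^T\preceq I_2$. Let $\mathcal D$ be the set of positive semidefinite $2\times2$ matrices of trace one, which is a planar disc. For $A\in\mathcal D$ let $W(A)=\prod_iv_i^TAv_i$.

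For feasible $w$, the arithmetic–geometric mean inequality gives
$$
W(A)\prod_inw_i\le\Big(\sum_iw_iv_i^TAv_i\Big)^n\le1 .
$$
Let $A_*$ maximize $W$ over $\mathcal D$. Then $W(A_*)\ge W(\mathrm{diag}(1,0))=1$. First-order optimality gives $\sum_iv_i^TAv_i/v_i^TA_*v_i\le n$ for all $A\in\mathcal D$, so $w_i=1/(nv_i^TA_*v_i)$ is feasible. Thus $\Lambda_{\mu,\sigma}=\max_{\mathcal D}W$, which proves the first sentence.

For $t\in[0,1]$, the set $(1-t)A_*+t\mathcal D$ occupies a fraction $t^2$ of $\mathcal D$, and on it $W\ge(1-t)^n\Lambda_{\mu,\sigma}$. The average of $W$ over $\mathcal D$ is therefore at least
$$
\Lambda_{\mu,\sigma}\int_0^1(1-t)^n\,2t\,dt=\Lambda_{\mu,\sigma}\Big/\binom{n+2}2 .
$$
Now take expectations, using $\mathbb E_PW(A)=1$ for each $A$. ∎

#### 5.2.3 Two-point inequalities

Set
$$
B^2=\frac{2q}e\exp\Big(-\frac1{100\log q}\Big).
$$
By Lemma 2, $B^q/L_{n,q}$ tends to zero faster than any power of $1/q$. This slack will absorb the factor $\binom{n+2}2$ in Lemma 3.

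The next lemma handles two candidates whose standard deviations are not tiny. Its inequality (6) is a version, for feasible weights, of the lower bounds on divergences with given means and variances; see Nishiyama [10] for their sharp form.

**Lemma 4.** *Let $\Delta=|\mu_1-\mu_0|>0$ and $\min\{\sigma_0,\sigma_1\}\ge q^{-6}\Delta$. Then for every $x$,*
$$
\sqrt n\,\Delta\le e^{-2/q}B\,(S_{\mu_0,\sigma_0}+S_{\mu_1,\sigma_1}).
$$

*Proof.* Write $\Lambda_i$ and $S_i$ for the statistics of the two candidates, and assume $\sigma_0\le\sigma_1$. If $\sigma_1\ge\sqrt n\Delta$, the claim follows from $S_1\ge\sigma_1$ and $e^{-2/q}B\ge1$. Otherwise
$$
r:=\frac{\sigma_1^2+\Delta^2}{\sigma_0^2}\in(1,q^{16}].
$$

*A bound on the likelihood ratios.* Let $(a_i)$ and $(b_i)$ be optimal weights for $(\mu_0,\sigma_0)$ and $(\mu_1,\sigma_1)$. For $u\in(0,1)$ and real $g_i$, the Cauchy–Schwarz inequality gives
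$$
\frac{a_ib_i}{(1-u)a_i+ub_i}\le ua_i\big(1+(1-u)g_i\big)^2+(1-u)b_i(1-ug_i)^2 .
$$
Take $g_i=\beta(x_i-\mu_0)$. By (4), the right sides sum to at most
$$
1-u(1-u)\big[2\beta(\mu_1-\mu_0)-\beta^2\sigma_0^2(1-u+ur)\big].
$$
Optimizing over $\beta$ yields
$$
\sum_i\frac{a_ib_i}{(1-u)a_i+ub_i}\le1-\frac{\Delta^2}{\sigma_0^2}\,\frac{u(1-u)}{1-u+ur}.
\tag{5}
$$

Fix $t\in(0,1)$, put $J=1-t+tr-r^t$, and let $U\sim\mathrm{Beta}(1-t,t)$. For $a,b>0$ we have
$$
\mathbb E\frac{ab}{(1-U)a+Ub}=a^{1-t}b^t,
\qquad
\mathbb E\frac{U(1-U)}{1-U+Ur}=\frac J{(r-1)^2}.
$$
The first identity is Euler's beta integral. The second follows from the first because
$$
\frac{u(1-u)(r-1)^2}{1-u+ur}=u+(1-u)r-\frac r{1-u+ur}.
$$
Average (5) over $u=U$, and use $(\Lambda_0^{1-t}\Lambda_1^t)^{-1/n}\le\sum_ia_i^{1-t}b_i^t$. We obtain
$$
\Lambda_0^{1-t}\Lambda_1^t\ge e^{qy},
\qquad
y:=\frac{n\Delta^2J}{q\sigma_0^2(r-1)^2}.
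\tag{6}
$$
Let $H(t)=-t\log t-(1-t)\log(1-t)$. The weighted arithmetic–geometric mean inequality now gives
$$
S_0+S_1\ge e^{H(t)}S_0^{1-t}S_1^t\ge e^{H(t)}\sigma_0(\sigma_1/\sigma_0)^te^y .
\tag{7}
$$

*The choice of $t$.* We claim that some $t$ satisfies
$$
\kappa:=\frac{(r-1)^2e^{-2H(t)}}{2r^tJ}\le2\exp\Big(-\frac1{50\log q}\Big)
\qquad\text{and}\qquad
\frac{rJ}{(r-1)^2}\ge\frac18 .
\tag{8}
$$
If $r\le8$, take $t=1/2$. Then $J=(\sqrt r-1)^2/2$ and $\kappa=(\sqrt r+1)^2/(4\sqrt r)<3/2$, and both inequalities hold.

If $r>8$, take $t=1-h$ with $h=\log2/\log r<1/3$. Then $r^t=r/2$ and $J\ge r(1/2-h)$. This gives the second inequality, and also $\kappa\le2e^{-2H(h)}/(1-2h)$. The function $2H(h)+\log(1-2h)$ is concave, vanishes at $0$, and equals $\log3-\frac43\log2>\frac16$ at $h=1/3$. It is therefore at least $h/2$ on $[0,1/3]$. Since $r\le q^{16}$, we have $h/2\ge1/(50\log q)$, which proves (8).

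*Conclusion.* Let $\zeta=\Delta^2/(\sigma_1^2+\Delta^2)$, so that $y\ge n\zeta/(8q)$ by (8). If $\zeta\ge1/q$, then $y\ge q/8$, and (7) gives
$$
S_0+S_1\ge q^{-6}e^{q/8}\Delta\ge\sqrt n\,\Delta .
$$
If $\zeta<1/q$, then $(\sigma_1/\sigma_0)^{2t}\ge(1-1/q)r^t$. Squaring (7) and using $e^{2y}\ge2ey$ gives
$$
n\Delta^2\le\frac{q\kappa}{e(1-1/q)}(S_0+S_1)^2\le e^{-4/q}B^2(S_0+S_1)^2 .\qquad∎
$$

A candidate with a tiny standard deviation can be replaced by one that Lemma 4 covers, provided enough observations lie away from its mean. This is where the integer $k$ enters the upper bound.

**Lemma 5.** *Suppose more than $k$ of the $x_i$ satisfy $|x_i-\mu|\ge a>0$. If $\sigma<\tau:=a/n$, then $S_{\mu,\tau}\le e^{2/q}S_{\mu,\sigma}$.*

*Proof.* Let $w$ be optimal for $(\mu,\sigma)$. Form $w'$ by multiplying $w_i$ by $\tau^2/\sigma^2$ whenever $|x_i-\mu|\ge a$. There are at least $k+1\ge q/2$ such indices. Since $\sum_iw_i(x_i-\mu)^2\le\sigma^2$,
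$$
\begin{aligned}
\sum_iw_i'\big(\alpha+\beta(x_i-\mu)\big)^2
&\le\alpha^2+\beta^2\sigma^2+(\tau^2-\sigma^2)\big(|\beta|+|\alpha|/a\big)^2\\
&\le\alpha^2+\big(\tau|\beta|+|\alpha|/n\big)^2\\
&\le(1+1/n)^2(\alpha^2+\beta^2\tau^2).
\end{aligned}
$$
Thus $(1+1/n)^{-2}w'$ is feasible for $(\mu,\tau)$, and so $\Lambda_{\mu,\tau}\le e^2(\sigma/\tau)^q\Lambda_{\mu,\sigma}$. ∎

#### 5.2.4 The estimator

Let $\eta=q^{-2}$, and let $I=[x_{(k+1)},x_{(n-k)}]$ be the interval between the indicated order statistics. Define
$$
D_\mu=\operatorname{dist}(\mu,I)\,\mathbf 1\big\{|I|\le\eta\operatorname{dist}(\mu,I)\big\},
\qquad
\rho_{\mu,\sigma}=\max\Big\{\frac{BS_{\mu,\sigma}}{\sqrt n},\ (1+\eta)D_\mu\Big\}.
$$
We claim that, for every $x$ and every two candidates,
$$
\Delta=|\mu_1-\mu_0|\le\rho_{\mu_0,\sigma_0}+\rho_{\mu_1,\sigma_1}.
\tag{9}
$$
Assume $\Delta>0$ and put $a=\eta\Delta/4$.

Suppose first that at most $k$ observations are at distance $a$ or more from $\mu_0$. Then $I\subset[\mu_0-a,\mu_0+a]$. Hence $\operatorname{dist}(\mu_1,I)\ge(1-\eta/4)\Delta$ and $|I|\le\eta\Delta/2\le\eta\operatorname{dist}(\mu_1,I)$. It follows that $(1+\eta)D_{\mu_1}\ge\Delta$, which gives (9). The same argument applies with the candidates exchanged.

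In the remaining case, the hypothesis on the sample in Lemma 5 holds at both $\mu_0$ and $\mu_1$. Replace each $\sigma_i$ by $\max\{\sigma_i,a/n\}$, which increases $S_{\mu_i,\sigma_i}$ by a factor of at most $e^{2/q}$. Since $a/n\ge q^{-6}\Delta$, Lemma 4 applies to the new pair and gives (9).

Now set
$$
\hat\theta(x)=\sup_{\mu\in\mathbb R,\ \sigma>0}\{\mu-\rho_{\mu,\sigma}(x)\}.
$$
Each $\rho_{\mu,\sigma}$ is upper semicontinuous in $x$, so $\hat\theta$ is lower semicontinuous and hence measurable. By (9),
$$
|\hat\theta(x)-\mu|\le\rho_{\mu,\sigma}(x)\qquad\text{for all }x,\ \mu,\ \sigma.
\tag{10}
$$

#### 5.2.5 Its risk

It remains to control $D_\mu$ without losing a constant factor. The indicator in its definition makes this possible: outside a negligible event, $D_\mu$ is either zero or nearly equal to a deterministic number.

**Lemma 6.** *If $P$ has mean $\mu$ and variance $\sigma^2$, then $\mathbb E_P(\sqrt nD_\mu/\sigma)^q\le(1+\eta)^qL_{n,q}+1$.*

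*Proof.* Take $\mu=0$ and $\sigma=1$, and let $m$ be a median of $P$. By reflection we may assume $m\le0$.

For $t>0$, Cantelli's inequality gives $P(X>-t)\ge p:=t^2/(1+t^2)$. The event $X_{(n-k)}\le-t$ says that at most $k$ observations exceed $-t$. Since $p/(1-p)=t^2$,
$$
(\sqrt n\,t)^q\,\mathbb P(X_{(n-k)}\le-t)\le L_{n,q}.
\tag{11}
$$

On the event $\{m\in I,\ D_0>0\}$, we have $m<0$ and $D_0=-X_{(n-k)}$, and also
$$
D_0\le|m|\le D_0+|I|\le(1+\eta)D_0 .
$$
By (11) with $t=|m|/(1+\eta)$, this event contributes at most $(1+\eta)^qL_{n,q}$ to the expectation.

If $m\notin I$, then at least $n-k$ observations lie strictly on one side of $m$. This has probability at most $2n^k2^{k-n}$. Similarly, by Cantelli's inequality,
$$
\mathbb P(D_0>t)\le2n^k(1+t^2)^{k-n}\le2n^k(2t)^{k-n}.
$$
Using the first bound for $t\le1$ and the second for $t>1$ gives
$$
n^{q/2}\,\mathbb E[D_0^q;\ m\notin I]
\le2n^{k+q/2}2^{k-n}\Big(1+\frac q{n-k-q}\Big)
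\le4(2n)^q2^{-n}\le1 .\qquad∎
$$

Apply (10) at $(\mu,\sigma)=(\theta(P),\sigma(P))$. Lemmas 3 and 6 give, for every $P\in\mathcal P$,
$$
R(\hat\theta,P)\le\binom{n+2}2B^q+(1+\eta)^{2q}L_{n,q}+(1+\eta)^q .
$$
By Lemma 2, the first term is $O(q^7e^{-q/(200\log q)})L_{n,q}$ and the last is $O(1/q)L_{n,q}$. Since $(1+\eta)^{2q}=1+O(1/q)$, Theorem 2 follows. ∎

### 5.3 Proof of Lemma 1

Here $q$ is fixed, implied constants may depend on it, and $\phi$ is the standard normal density.

*The weight.* For $q>2$, take $\omega=1$ and set $\vartheta=0$. For $q\le1$, set $\vartheta=1$ if $q<1$ and $\vartheta=1/2$ if $q=1$, and define
$$
c_q=\frac{2\Gamma(q+1)\sin(\pi q/2)}{(2\pi)^{q+1}},
\qquad
\alpha=\frac{\vartheta qG_q}{8\pi c_q\phi(0)},
$$
$$
\omega(\gamma)=1-\alpha\gamma^{(q-1)/2}\cos\Big(2\pi\Big(\gamma-\frac{2-q}6\Big)\Big)\mathbf 1\{\gamma\ge\gamma_1\}.
$$
Choose $\gamma_1\ge1$ so that $\omega\ge1/5$. This is possible because the amplitude tends to zero when $q<1$, while $\alpha=\pi/4$ when $q=1$. The function $e^{-(1-z)\gamma}\gamma^{(q-1)/2}$ is decreasing and at most one on $[\gamma_1,\infty)$, so its integral against the cosine is bounded uniformly in $z$. This proves the claim about the normalizing integral.

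*Rescaling.* Put $s=j-q/2$ and $\epsilon=s^{-1/2}$, and substitute $\gamma=s+y/\epsilon$ and $d=s+u/\epsilon$ in (3). Stirling's series for $j!=\Gamma(s+q/2+1)$ gives
$$
b_j=\Big[1-\Big(\frac1{12}+\frac{q(q+2)}8\Big)\epsilon^2+O(\epsilon^4)\Big]\inf_u\Psi(u),
\tag{12}
$$
where
$$
\Psi(u)=\int|y-u|^qf_\epsilon(y)\,\omega(s+y/\epsilon)\,dy,
\qquad
f_\epsilon(y)=\frac{(1+\epsilon y)_+^s\,e^{-y/\epsilon}}{\sqrt{2\pi}} .
$$
For fixed $a$ and small $\epsilon$, the function $(1+\epsilon y)^af_\epsilon(y)$ and its first three derivatives are $O(e^{-2|y|})$, uniformly in $\epsilon$. This follows from its logarithmic derivative, which is $(a\epsilon-y)/(1+\epsilon y)$. Using this bound for $|y|>\epsilon^{-1/4}$ and Taylor's theorem elsewhere, we get
$$
f_\epsilon(y)=\phi(y)\Big[1+\frac{\epsilon y^3}3+\epsilon^2\Big(\frac{y^6}{18}-\frac{y^4}4\Big)\Big]+O(\epsilon^3e^{-|y|}).
\tag{13}
$$
Because $\omega$ is bounded above and away from zero, for all large $j$ the infimum in (12) may be restricted to a fixed interval $|u|\le u_0$.

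*The oscillating term.* Let $q\le1$. If $g$ and its first three derivatives are $O(e^{-|y|})$, then
$$
\int|y|^qg(y)e^{2\pi iy/\epsilon}\,dy=-c_q\,g(0)\,\epsilon^{q+1}+O(\epsilon^{q+2}).
\tag{14}
$$
To verify this, write $g(\pm y)=(g(0)+a_\pm y)e^{-y}+h_\pm(y)$ for $y\ge0$, with $a_\pm$ chosen so that $h_\pm(0)=h_\pm'(0)=0$. Three integrations by parts show that $h_\pm$ contributes $O(\epsilon^3)$. The other terms are evaluated by
$$
\int_0^\infty y^ae^{-y\pm i\xi y}\,dy=\Gamma(a+1)(1\mp i\xi)^{-a-1}.
$$

Put $v=u/\epsilon-(q+1)/3$. In the new variables, the oscillating part of $\omega$ is
$$
-\alpha\,\epsilon^{1-q}(1+\epsilon y)^{(q-1)/2}\cos\big(2\pi(y-u)/\epsilon+2\pi v\big).
$$
Here we have dropped the cutoff at $\gamma_1$, which changes $\Psi$ by less than any power of $\epsilon$. Combining (13) and (14), we have, uniformly in $|u|\le u_0$,
$$
\Psi(u)=\mathbb E\Big[|Z-u|^q\Big(1+\frac{\epsilon Z^3}3+\epsilon^2\Big(\frac{Z^6}{18}-\frac{Z^4}4\Big)\Big)\Big]
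+\frac{\vartheta qG_q}{8\pi}\,\epsilon^2e^{-u^2/2}\cos2\pi v+O(\epsilon^3).
\tag{15}
$$
This formula also holds for $q>2$, where $\vartheta=0$.

*Minimization.* The function $\mathbb E|Z-u|^q$ is smooth, even and strictly increasing in $|u|$, with second derivative $qG_q$ at zero. The function $\mathbb E[|Z-u|^qZ^3]$ is smooth and odd. Thus (15) gives $\Psi(0)=G_q+O(\epsilon^2)$ and, for some $c'>0$,
$$
\Psi(u)\ge G_q+c'u^2-O(\epsilon|u|+\epsilon^2).
$$
We may therefore take $u=O(\epsilon)$.

Expand (15) in $u$, using $\mathbb E|Z|^{q+2l}=(q+1)(q+3)\cdots(q+2l-1)G_q$. This gives
$$
\begin{aligned}
\frac{\Psi(u)}{G_q}
&=1+\frac q2u^2-\frac{q(q+1)}3\epsilon u+\frac{(q+1)(q+3)(2q+1)}{36}\epsilon^2+\frac{\vartheta q}{8\pi}\epsilon^2\cos2\pi v+O(\epsilon^3)\\
&=1+\epsilon^2\Big[\frac{(q+1)(5q+3)}{36}+q\Big(\frac{v^2}2+\frac{\vartheta\cos2\pi v}{8\pi}\Big)\Big]+O(\epsilon^3).
\end{aligned}
$$
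The even function $v^2/2+\cos(2\pi v)/(8\pi)$ has derivative $v-\frac14\sin2\pi v$, which is negative on $(0,\frac14)$ and positive on $(\frac14,\infty)$. Its minimum is therefore $1/32$. Since $0\le\vartheta\le1$, the expression in parentheses is at least $\vartheta/32$. Substituting in (12) gives
$$
\frac{b_j}{G_q}\ge1+\frac qj\Big(\frac{q-2}{72}+\frac\vartheta{32}\Big)-O(j^{-3/2}).
$$
The factor in parentheses is positive for $q>2$. It equals $\frac1{64}-\frac1{72}>0$ for $q=1$, and it exceeds $\frac1{32}-\frac1{36}>0$ for $q<1$. ∎
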